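# SAMPLE PATH CONSTRAINTS IN COMMUNICATING MARKOV DECISION PROCESSES: A PROOF BY SUBTRACTION

Claude

*Autonomous unpublished manuscript*

Ross and Varadarajan (1989) studied finite communicating Markov Decision Processes (MDPs) in which the time-average cost must stay within a budget with probability one. They proved that feasibility is decided by a Linear Program (LP) and that every feasible problem has nearly optimal stationary policies. We give a short proof of the full theorem. Take any optimal solution of the LP, and consider the frequency vectors carried by its support. If all of them respect the budget, the policy read off from the solution is optimal. If one of them does not, subtracting a little of it from the solution saves enough cost to make the policy irreducible. The proof needs no recurrent-class decomposition, no extreme points and no discussion of strict feasibility.

---

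A controller observes states $X_1,X_2,\ldots$ in a finite set $S$ and chooses actions $A_1,A_2,\ldots$ from a finite set $B$. The aim is to find a policy $\mathbf u$ that makes the long-run reward

$$R:=\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m) \tag{1}$$

as large as possible, while the long-run cost

$$C:=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c(X_m,A_m) \tag{2}$$

obeys the sample-path constraint $P_{\mathbf u}(C\le\alpha)=1$.

Constraints on the expected cost were treated by linear programming in Derman (1970). Ross and Varadarajan (1989) took up the sample-path constraint. Their main result, Theorem 2 of that paper, gives $\epsilon$-optimal stationary policies for communicating MDPs. Their proof splits an LP solution into recurrent classes and builds a unichain policy on the cheapest class. If the constraint can be met strictly, they perturb such a policy, using the continuity of equilibrium vectors and of the value of a parametric LP. If it cannot, they show that an optimal extreme point has a single recurrent class.

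Later work suggests a shorter route. Brázdil et al. (2014) and Chatterjee, Křetínská and Křetínský (2017, Lemma 5.3) make a policy irreducible by adding a small positive frequency vector to an LP solution. This disturbs every objective slightly, so by itself it may break the budget. Yu, Baek and Lee (2026, Lemma 1) prove an observation that they credit to Mannor and Tsitsiklis (2005, Remark 3.2): both the relative interior points and the extreme points of the frequency polytope are expected frequencies of stationary policies. An almost-sure version of this lemma yields the theorem, with interior points serving when the constraint can be met strictly and extreme points serving otherwise. That is the simplest argument we know how to assemble from the literature.

The proof given here keeps the upper bound of Ross and Varadarajan, their rule for turning a vector into a policy, and the later device of adding a positive vector. Everything else is replaced by one operation: *subtract from an optimal solution a small multiple of a frequency vector carried by its support.* The operation is familiar from convexity, but we have not seen it used to prove this theorem. The only results quoted are the strong law for martingale differences and two textbook properties of finite Markov chains.

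Section 1 fixes the notation and states these facts. Section 2 introduces the LP and bounds the reward of every feasible policy. The theorem is proved in Section 3. Section 4 compares the proof with its predecessors and comments on two related problems.

## 1. THE SAMPLE-PATH PROBLEM

### 1.1. Policies and Optimality

The initial distribution is fixed but arbitrary. A policy $\mathbf u$ may randomize and may use the whole history. Under every policy,

$$P_{\mathbf u}(X_{m+1}=y\mid X_1,A_1,\ldots,X_m,A_m)=P_{X_mA_my}, \tag{3}$$

where $P_{xay}$ is the law of motion. Call $\mathbf u$ *feasible* if $P_{\mathbf u}(C\le\alpha)=1$, and let $U_s$ be the set of feasible policies. We use the almost-sure notion of optimality of Ross and Varadarajan.

**Definition 1.** A feasible policy $\mathbf f$ is *$\epsilon$-optimal* if there is a number $t$ such that $P_{\mathbf u}(R\le t)=1$ for every $\mathbf u\in U_s$ and $P_{\mathbf f}(R\ge t-\epsilon)=1$. It is *optimal* if this holds with $\epsilon=0$.

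A *stationary* policy $\mathbf f$ chooses action $a$ in state $x$ with a fixed probability $f_{xa}$. The pairs $(X_m,A_m)$ then form a Markov chain, the *pair chain* of $\mathbf f$, which moves from $(x,a)$ to $(y,b)$ with probability $P_{xay}f_{yb}$.

### 1.2. Communication and Facts

An MDP is *communicating* if, for any states $x$ and $y$, some nonrandomized stationary policy makes $y$ accessible from $x$. In particular there is a *route* from $x$ to $y$, meaning a sequence $x=x_0,a_0,x_1,\ldots,a_{k-1},x_k=y$ with $k\ge0$ and every $P_{x_ia_ix_{i+1}}>0$.

For the first fact below see Loève (1978), and for the second see Çinlar (1975).

**Fact 1.** If $D_1,D_2,\ldots$ are uniformly bounded martingale differences, then $n^{-1}\sum_{m=1}^nD_m\to0$ almost surely.

**Fact 2.** Consider a finite Markov chain with any initial distribution.

(a) A set that is accessible from every state is entered almost surely.

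(b) If the chain is irreducible, it has exactly one stationary distribution. This distribution is strictly positive, and the fractions of time spent in the states converge to it almost surely.

## 2. PRELIMINARY RESULTS

For a vector $z$ indexed by $S\times B$, write $z(x):=\sum_a z(x,a)$ and $r\cdot z:=\sum_{x,a}r(x,a)z(x,a)$, and define $c\cdot z$ likewise. Inequalities between vectors hold coordinate by coordinate, and $\operatorname{supp}z$ is the set of pairs where $z$ is nonzero. Let $\Delta$ be the set of probability vectors on $S\times B$ that satisfy the balance equations

$$\sum_{x,a}z(x,a)P_{xay}=z(y)\qquad\text{for all }y\in S. \tag{4}$$

We call its members *frequency vectors*. Since (4) is linear, a combination of frequency vectors whose coefficients sum to 1 lies in $\Delta$ whenever its coordinates are nonnegative. The coefficients themselves may be negative.

**Program $Q_0$**

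$$t_0:=\max\{\,r\cdot z:\ z\in\Delta,\ c\cdot z\le\alpha\,\}.$$

The symbol $Q_0$ also denotes the feasible set. This set is compact, so the maximum is attained if it is nonempty.

Define the empirical frequencies

$$Z_n(x,a):=\frac1n\sum_{m=1}^n1(X_m=x,\ A_m=a),$$

and let $L$ be the random set of limit points of $\{Z_n\}$. The averages in (1) and (2) are $r\cdot Z_n$ and $c\cdot Z_n$. By compactness, $L$ is nonempty and

$$R=\min_{v\in L}r\cdot v,\qquad C=\max_{v\in L}c\cdot v. \tag{5}$$

The following bound and its martingale argument come from Proposition 2 of Ross and Varadarajan.

**Proposition 1.** *Under every policy, $L\subseteq\Delta$ almost surely. If $\mathbf u\in U_s$, then $Q_0$ is nonempty and $P_{\mathbf u}(R\le t_0)=1$.*

**Proof.** Fix $y\in S$. By (3), the variables $D_m:=1(X_{m+1}=y)-P_{X_mA_my}$ are bounded martingale differences, and

$$Z_n(y)-\sum_{x,a}Z_n(x,a)P_{xay}=\frac1n\sum_{m=1}^nD_m+\frac{1(X_1=y)-1(X_{n+1}=y)}{n}. \tag{6}$$

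The right side tends to 0 almost surely by Fact 1. As $S$ is finite, almost surely every limit point satisfies (4). If $\mathbf u\in U_s$, then (5) gives $L\subseteq Q_0$ almost surely, and hence $R\le t_0$ almost surely. ∎

In the other direction, each $z\in\Delta$ defines a stationary policy $\mathbf f^z$ by

$$f^z_{xa}:=\begin{cases}z(x,a)/z(x)&\text{if }z(x)>0,\\[2pt] 1/|B|&\text{if }z(x)=0.\end{cases} \tag{7}$$

In both cases $z(x)f^z_{xa}=z(x,a)$. Multiplying (4) by $f^z_{yb}$ therefore gives

$$\sum_{x,a}z(x,a)P_{xay}f^z_{yb}=z(y,b). \tag{8}$$

Thus $z$ is a stationary distribution of the pair chain of $\mathbf f^z$.

## 3. THE COMMUNICATING CASE

From now on the MDP is communicating. The policy $\mathbf f^z$ can violate the constraint even when $z$ is optimal for $Q_0$. The following example, based on Example 2 of Ross and Varadarajan, shows both the difficulty and the repair.

**Example 1.** There are two states, and in each one the controller may *stay* or *move* to the other. Staying in state 1 earns reward 1, and staying in state 2 has cost $-1$. All other rewards and costs are 0, and $\alpha=-\frac12$. Let $e_i$ be the unit mass on the pair $(i,\text{stay})$.

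The optimal solution of $Q_0$ is $z=\frac12(e_1+e_2)$. The policy $\mathbf f^z$ never moves, so from state 1 it produces the frequencies $e_1$, which exceed the budget. But precisely because $e_1$ is too expensive, the vector $(1+\delta)z-\delta e_1$ is under budget, by $\delta/2$. For small $\delta$, this saving pays for moving between the states with a frequency of order $\delta^2$.

We first record three standard consequences of communication.

**Lemma 1.** *Let $z\in\Delta$.*

(i) *Under $\mathbf f^z$, almost surely $(X_m,A_m)\in\operatorname{supp}z$ for all large $m$.*

(ii) *If $z>0$, then under $\mathbf f^z$ almost surely $Z_n\to z$.*

(iii) *There exists $w\in\Delta$ with $w>0$.*

**Proof.** By (8), the pair chain of $\mathbf f^z$ cannot leave $\operatorname{supp}z$. From any state, take a shortest route to $\{y:z(y)>0\}$. Before the end of this route $\mathbf f^z$ gives every action positive probability, and at the end it selects a pair in $\operatorname{supp}z$. So $\operatorname{supp}z$ is accessible from every pair, and Fact 2(a) gives (i).

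A stationary policy with all $f_{xa}>0$ can follow any route and then choose any action, so its pair chain is irreducible. Hence (ii) follows from (8) and Fact 2(b).

For (iii), take the uniform policy $f_{xa}=1/|B|$, and let $w>0$ be the stationary distribution of its pair chain. Summing $\sum_{x,a}w(x,a)P_{xay}/|B|=w(y,b)$ over $b$ gives (4). ∎

Now suppose that $Q_0$ is nonempty. Fix $w$ as in Lemma 1, let $z$ be *any* optimal solution of $Q_0$, and put

$$F:=\{v\in\Delta:\ \operatorname{supp}v\subseteq\operatorname{supp}z\}.$$

These are the vectors that can be subtracted from $z$: for each $v\in F$,

$$z-\delta v\ge0\qquad\text{for all sufficiently small }\delta>0. \tag{9}$$

Either every member of $F$ respects the budget or some member does not.

**Proposition 2.** *If $c\cdot v\le\alpha$ for every $v\in F$, then under $\mathbf f^z$ almost surely $C\le\alpha$ and $R\ge t_0$.*

**Proof.** Let $v\in F$. By (9), for small $\delta>0$ the vector $(1+\delta)z-\delta v$ lies in $F$, and hence in $Q_0$. Therefore $(1+\delta)t_0-\delta\,r\cdot v\le t_0$, that is, $r\cdot v\ge t_0$.

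By Proposition 1 and Lemma 1(i), $L\subseteq F$ almost surely under $\mathbf f^z$. The claim now follows from (5). ∎

**Proposition 3.** *If $c\cdot v>\alpha$ for some $v\in F$, then for each $\epsilon>0$ there is a stationary policy under which almost surely $C\le\alpha$ and $R\ge t_0-\epsilon$.*

**Proof.** For $0<\delta<1$, set

$$z_\delta:=(1+\delta-\delta^2)\,z-\delta v+\delta^2w. \tag{10}$$

The coefficients sum to 1, and for small $\delta$ we have $z_\delta\ge\delta^2w>0$ by (9). Thus $z_\delta\in\Delta$. Since $c\cdot z\le\alpha$,

$$c\cdot z_\delta-\alpha\ \le\ -\delta\,(c\cdot v-\alpha)+\delta^2(c\cdot w-\alpha),$$

which is negative for small $\delta$. Also $r\cdot z_\delta\ge t_0-\epsilon$ for small $\delta$, because $z_\delta\to z$. By Lemma 1(ii), the policy $\mathbf f^{z_\delta}$ has $C=c\cdot z_\delta$ and $R=r\cdot z_\delta$ almost surely. ∎

The three propositions together give the result.

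**Theorem 1** (Ross and Varadarajan 1989, Theorem 2). *In a communicating MDP, a policy meeting the sample-path constraint exists exactly when $Q_0$ is nonempty. In that case an $\epsilon$-optimal stationary policy exists for every $\epsilon>0$.*

**Proof.** If $U_s$ is nonempty, so is $Q_0$, by Proposition 1. If $Q_0$ is nonempty, then Proposition 2 or Proposition 3 supplies a stationary policy in $U_s$ with $R\ge t_0-\epsilon$ almost surely. By Proposition 1, this policy satisfies Definition 1 with $t=t_0$. ∎

The proof translates into the following procedure.

*Step 1.* Find any optimal solution $z$ of $Q_0$. If there is none, no policy is feasible.

*Step 2.* Maximize $c\cdot v$ over $v\in F$, which is another LP. If the maximum is at most $\alpha$, stop: $\mathbf f^z$ is optimal.

*Step 3.* Otherwise let $v$ be a maximizer, compute $w$, and choose $0<\delta<1$ with

$$\delta v\le z,\qquad \delta\,(c\cdot w-\alpha)\le c\cdot v-\alpha,\qquad 2\delta\,(\max r-\min r)\le\epsilon .$$

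Then $\mathbf f^{z_\delta}$ is $\epsilon$-optimal. The last condition suffices because $z_\delta-z=\delta(z-v)+\delta^2(w-z)$.

**Remark.** The resulting policy does not depend on the initial distribution. The proof also covers state-dependent action sets $B_x$, with $1/|B_x|$ in place of $1/|B|$.

## 4. DISCUSSION AND CONCLUSION

Both earlier routes ask whether the constraint can be met strictly, and both go on to find a policy whose frequencies converge to a prescribed vector. When strict feasibility fails, they must therefore pass to an extreme point and prove that a stationary policy realizes it.

That step is absent here. Proposition 2 makes no attempt to realize $z$. It needs only that the process settles in $\operatorname{supp}z$, because every frequency vector carried by that set is then optimal. (This is the standard fact that a linear function maximized at a relative interior point of a convex set is constant on the set.) Proposition 3, in turn, needs no separate source of slack, since the vector that obstructs Proposition 2 provides it. The following example shows that realization has really been avoided.

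**Example 2.** Keep the dynamics of Example 1 and start in state 1. Let staying have reward 1 and cost 0, let moving have reward 0 and cost 1, and take $\alpha=0$. Then $z=\frac12(e_1+e_2)$ is optimal for $Q_0$. It is neither an extreme point nor a relative interior point of $\Delta$. No stationary policy realizes it, since the limiting frequencies of such a policy are $e_1$, or $e_2$, or a vector giving positive weight to moving. Nevertheless Proposition 2 applies, and $\mathbf f^z$ is optimal.

### 4.1. Multiple Constraints

Propositions 1 and 2 hold, with the same proofs, for any finite number of constraints. Only Proposition 3 uses the fact that there is a single one: subtracting $v$ lowers the cost that $v$ overspends, but it may raise another. As Ross and Varadarajan observed, the theorem itself fails with two constraints. In Example 1, require each of the two staying pairs to have frequency at least $\frac12$. The LP then has the single solution $\frac12(e_1+e_2)$, which no stationary policy realizes.

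### 4.2. The Expectation Criterion

Suppose instead that one maximizes $\liminf_n r\cdot E_{\mathbf u}Z_n$ subject to $\limsup_n c\cdot E_{\mathbf u}Z_n\le\alpha$. Taking expectations in (6) shows that, under any policy meeting this constraint, every limit point of $E_{\mathbf u}Z_n$ lies in $Q_0$. So $Q_0$ is nonempty and $t_0$ is again an upper bound. By Fatou's lemma, the policies of Section 3 meet the new constraint and earn at least $t_0-\epsilon$. This recovers the expectation version of the theorem, noted in Section 6.2 of Ross and Varadarajan.
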